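# Optimal scaling of MCMC algorithms of arbitrary order on Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobson, Sanz-Serna and Zygalakis found the limiting acceptance rate, on product targets, of Metropolis algorithms built from reversible, volume preserving integrators. We remove the product assumption and replace the limit by an error bound valid in every dimension. The target may be a Markov random field on any graph of bounded degree, with no convexity, translation invariance or decay of correlations. The general bound requires no smoothness and contains their theorem. For splitting and Gauss integrators of any order we identify the variance in the acceptance formula, prove the formula conditionally on the current state, and obtain a rate of convergence. Proposal variances of size $d^{-\mu}$, with $\mu>0$ arbitrarily small, are therefore available for dependent targets. For products of $d$ identical factors we show that the Gaussian acceptance formula, evaluated at the exact second moment of the energy error, has error $O(1/d)$, and that this order is optimal.

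## 1 Introduction

This paper studies the tuning of Metropolis algorithms for densities
$$\pi(Q)\propto\exp(-\mathcal V(Q)),\qquad Q=(q_1,\dots,q_d),\quad q_i\in\mathbb R^m,$$
with many interacting components. When the components are independent and identically distributed, the proposal variance should be of order $d^{-1}$ for Random Walk Metropolis (RWM) [18], $d^{-1/3}$ for MALA [19] and $d^{-1/5}$ for fMALA [11].

Dobson, Sanz-Serna and Zygalakis [10] treat at once all proposals given by one step, of length $h$, of an equivariant, reversible, volume preserving integrator. They take $\mathcal V(Q)=\sum_iV(q_i/\lambda_i)$. They assume that the energy error $\Delta$ for $V$ satisfies $\Delta/h^\nu\to\alpha$ pointwise, with domination in $L^3$, and that
$$d^{-\gamma}\sum_{i\le d}\lambda_i^{-2\nu}\to K,\qquad d^{-\gamma}\max_{i\le d}\lambda_i^{-2\nu}\to0 .$$
Their main result, [10, Theorem 3.1], states that for $h_d=\ell/d^{\gamma/(2\nu)}$ the stationary acceptance rate tends to
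$$2\Phi\big(-\ell^\nu\sqrt{K\Sigma}/2\big),\qquad \Sigma=\mathbb E(\alpha^2),\tag{1}$$
where $\Phi$ is the standard normal distribution function. The implicit midpoint case is developed in [9]. A central limit theorem for general Metropolis–Hastings ratios on products is due to Vogrinc and Kendall [22].

The rigorous results we know for dependent targets concern particular algorithms of low order. RWM has been studied for Gibbs fields by Breyer and Roberts [5] and Ning [15], and for graphical models by Yang, Roberts and Rosenthal [23], whose formula has a random variance, as ours does. MALA has been studied for a mean field model [4] and for changes of measure from products [3, 17]. In lattice field theory, the Gaussian acceptance formula and the benefit of high order have long been used on heuristic grounds [8, 12].

We improve on [10, Theorem 3.1] in three ways.

- Theorem 3.1 bounds the error of the acceptance formula, for every $d$, on an arbitrary Markov random field of bounded degree. The limit (1) is the case of a graph with no edges.
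- Theorem 3.2 makes the formula explicit for splitting and Gauss methods of every order. It also gives the acceptance probability from a typical state.
- Theorem 4.1 reduces the error to $O(1/d)$ for products, where the Berry–Esseen theorem gives only $O(d^{-1/2})$.

The proof of (1) rests on the fact that the mean of the energy error of each factor is about half its variance [2, 22]. A dependent target has no factors to which this can be applied. Instead we run the integrator on subsets of the components, keeping the others frozen. Each subset provides an exact conditional symmetry, and these symmetries take the place of independence. That conditional centring can replace mixing in a central limit theorem is an idea from [13] and [7].

Section 2 sets up the notation and Section 3 states the scaling results. Section 4 deals with general Metropolis–Hastings algorithms and with the $O(1/d)$ bound. The longer proofs are in Section 5, and Section 6 discusses sharpness and limitations.

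## 2 Preliminaries

### 2.1 Targets and algorithms

Fix a graph on $[d]=\{1,\dots,d\}$ with degrees at most $D$. Let $N_k^r$ be the set of vertices at distance at most $r$ from $k$. We assume that $\mathcal V$ is a sum of real-valued terms, each of which involves only the components in one clique. Put $x_i=(q_i,p_i)$ and
$$H(x)=\tfrac12\|P\|^2+\mathcal V(Q).$$
Expectations and $L^r$ norms $\|\cdot\|_r$ refer to the probability density proportional to $e^{-H}$.

The algorithm draws $P\sim N(0,I)$ and takes one step of an integrator for $\dot Q=P$, $\dot P=-\nabla\mathcal V(Q)$. It accepts the result with probability
$$a_d=\min(1,e^{-\Delta_d}),$$
where $\Delta_d$ is the change in $H$.

For $B\subset[d]$, let $F_B$ be the map that freezes the components outside $B$, takes one step for those in $B$, and then reverses the momenta in $B$. We require two properties.

- **(F1)** $F_B$ is a measurable involution that preserves volume.
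- **(F2)** $F_B$ changes only the components in $B$, and their new values depend only on the components in $B$ and their neighbours.

Property (F1) expresses reversibility and volume preservation. Property (F2) holds for integrators that use the potential only through its derivatives. Both hold in the product setting of [10].

Our main examples are two families of reversible symplectic methods [21]. Each contains methods of every even order $\nu-1\ge2$.

- *Splitting methods* are palindromic compositions of drifts $Q\mapsto Q+ahP$ and kicks $P\mapsto P-bh\nabla\mathcal V(Q)$. They include MALA ($\nu=3$) and Yoshida's method ($\nu=5$).
- *Gauss methods* are implicit Runge–Kutta methods. The first of them is the implicit midpoint rule ($\nu=3$).

### 2.2 Properties of the energy error

Set $\Delta^B=H\circ F_B-H$, so that $\Delta^\emptyset=0$ and $\Delta^{[d]}=\Delta_d$. By (F2), $\Delta^B$ involves only the components in $B$ and their neighbours. Write $\mathbb E^B$ for the conditional expectation given $(x_i)_{i\notin B}$. We use the function
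$$u(w)=\frac{2w}{1+e^w}=w-w\tanh\frac w2,$$
which satisfies
$$|u'|\le3,\qquad |u(w)-w|\le w^2/2,\qquad |u(w)-w+w^2/2|\le|w|^3.\tag{2}$$

**Lemma 2.1.** *For measurable $\phi\ge0$,*
$$\mathbb E^B\phi(\Delta^B)=\mathbb E^B\big[\phi(-\Delta^B)e^{-\Delta^B}\big].\tag{3}$$
*If $\Delta^B$ is integrable, then $\mathbb E^{B'}u(\Delta^B)=0$ for every $B'\supset B$.*

*Proof.* The substitution $x\mapsto F_B(x)$ preserves volume and the components outside $B$. It turns $\Delta^B$ into $-\Delta^B$ and $e^{-H}$ into $e^{-H-\Delta^B}$, which gives (3). The second claim follows from $u(-w)e^{-w}=-u(w)$ and the tower property. ∎

The effect of including component $k$ in the move is measured by
$$X_k(B)=\Delta^{B\cup\{k\}}-\Delta^{B\setminus\{k\}}.$$
Fix an integer $R\ge0$ and define
$$\varepsilon_k=\max_{B\subset N_k^R}\|\Delta^B\|_3,\qquad \rho_k=\max_{B\subset[d]}\|X_k(B)-X_k(B\cap N_k^R)\|_1,$$
$$\beta=\sum_k\varepsilon_k^3,\qquad\rho=\sum_k\rho_k .$$
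Thus $\beta$ is a Lyapunov sum and $\rho$ measures how far the integrator is from having finite range. We shall see that $\rho=0$ for splitting methods and suitable $R$.

Write $j\sim k$ if $\operatorname{dist}(j,k)\le2R+1$, including the case $j=k$. Put
$$X_k=X_k([k-1]\cap N_k^R),\qquad W=\sum_kX_k,\qquad T=\sum_k\sum_{j\sim k}X_jX_k .$$
The variable $X_k$ involves only the components in $N_k^{R+1}$, and $\|X_k\|_3\le2\varepsilon_k$. Since $\Delta_d=\sum_kX_k([k-1])$,
$$\|\Delta_d-W\|_1\le\rho.\tag{4}$$

### 2.3 Scaled smooth potentials

To obtain explicit formulas we shall consider
$$\mathcal V(Q)=U(q_1/\lambda_1,\dots,q_d/\lambda_d),\qquad U(Q)=\sum_{S\text{ clique}}U_S(q_S),$$
under the following conditions.

*Condition A.* Each $U_S$ is of class $C^{\nu+3}$, and its derivatives up to that order are bounded by $L(1+\|q_S\|)^L$. For Gauss methods, the second derivatives are also bounded by $L$.

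*Condition B.* Under the density proportional to $e^{-U}$, the $r$-th moment of $\|q_i\|$ is at most $L_r$, for all $i$ and $r$.

The graph, the $U_S$ and the $\lambda_i>0$ may all change with $d$, while $m$, $D$, $L$ and the $L_r$ stay fixed. In the variables $q_i/\lambda_i$, our integrators act on $U$ and advance component $i$ with step length
$$t_i=h/\lambda_i .$$
We set $\tau=\max_it_i$. For fixed $d$ we have $\Delta_d=h^\nu\alpha_d(Q,P)+o(h^\nu)$ as $h\to0$, and we define
$$\sigma^2(Q)=h^{2\nu}\,\mathbb E(\alpha_d^2\mid Q).$$

## 3 Optimal scaling for dependent targets

### 3.1 A general bound

Let
$$\mathcal A(v)=2\Phi\big(-\tfrac12\sqrt{\max(v,0)}\big).$$
For $v\ge0$ this is the mean of $\min(1,e^{-Y})$ when $Y\sim N(v/2,v)$. The function $\mathcal A$ is convex and decreasing on $[0,\infty)$, and
$$|\mathcal A(v')-\mathcal A(v)|\le|v'-v|/\sqrt v\qquad(v>0,\ v'\in\mathbb R).\tag{5}$$

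The main theorem does not use Conditions A and B.

**Theorem 3.1.** *Assume (F1) and (F2). There is a constant $C$, depending only on $D$ and $R$, such that for every $d$ and every $\eta\in(0,1]$,*
$$|\mathbb E(a_d)-\mathbb E\mathcal A(T)|\le C\Big(\frac\beta\eta+\rho+\sqrt\eta\;\mathbb P(T<\eta)\Big).$$
*In particular, the left-hand side is at most $C(\beta^{1/3}+\rho)$.*

We outline the argument here and give the details in Section 5. Write $T=\sum_kT_k$, where
$$T_k=X_k^2+2X_k\sum_{j\sim k,\ j<k}X_j .$$
We apply Lemma 2.1 to two blocks that differ only at $k$. This shows that, up to third order terms, $X_k-T_k/2$ has mean zero given the components far from $k$. It follows that $W$ approximately satisfies the Stein identity of the law $N(T/2,T)$. We never need $T$ to concentrate, only that each component has little influence on it.

Let us recover (1). With no edges, take $R=0$. Then $\rho=0$, the $X_i$ are the independent energy errors of the factors, and $T=\sum_iX_i^2$. The hypotheses of [10] give
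$$\tau\to0,\qquad \beta\le C\tau^\nu\sum_it_i^{2\nu}\to0,\qquad \mathbb ET\to\ell^{2\nu}K\Sigma.$$
For independent centred variables, $\mathbb E|\sum_iY_i|^{3/2}\le2\sum_i\mathbb E|Y_i|^{3/2}$ [1]. Hence $\mathbb E|T-\mathbb ET|^{3/2}\le C\beta\to0$, and (1) follows.

### 3.2 Integrators of arbitrary order

**Theorem 3.2.** *Consider a splitting or Gauss method of order $\nu-1\ge2$. Assume Conditions A and B and $\sum_it_i^{2\nu}\le\Lambda$. There are $\tau_0>0$ and $C$, depending only on the method and on $m,D,L,(L_r),\Lambda$, such that the following hold when $\tau\le\tau_0$.*

*(a) The acceptance probability from the state $Q$ satisfies*
$$\mathbb E\,\big|\mathbb E(a_d\mid Q)-\mathcal A(\sigma^2(Q))\big|\le C\tau .$$

*(b) For $0<\eta\le1$,*
$$|\mathbb E(a_d)-\mathbb E\mathcal A(\sigma^2)|\le C\big(\tau^2/\eta+\mathbb P(\sigma^2<\eta)\big).$$

*(c) We have $\mathbb E\sigma^2\le C$. If the density proportional to $e^{-U}$ satisfies the Poincaré inequality $\operatorname{Var}f\le c_P\,\mathbb E\|\nabla f\|^2$, then $\operatorname{Var}\sigma^2\le Cc_P\tau^{2\nu}$.*

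To pass to the limit, set
$$K_d=\sum_i\lambda_i^{-2\nu},\qquad h_d=\ell K_d^{-1/(2\nu)},\qquad \Sigma_d(Q)=K_d^{-1}\,\mathbb E(\alpha_d^2\mid Q).$$

**Corollary 3.3.** *For the same methods, assume Conditions A and B and $\max_i\lambda_i^{-2\nu}/K_d\to0$, and take $h=h_d$.*

1. *We have $\liminf_d\mathbb E(a_d)>0$, and the sequence $\Sigma_d$ is tight.*
2. *Along any subsequence on which $\Sigma_d$ converges in distribution to some $\Sigma_\infty$,*
$$\mathbb E(a_d)\to A(\ell)=\mathbb E\Big[2\Phi\Big(-\frac{\ell^\nu\sqrt{\Sigma_\infty}}2\Big)\Big].\tag{6}$$
*If $c_P\tau^{2\nu}\to0$, then $\Sigma_\infty$ is deterministic.*
3. *If $c_P$ is bounded and $\mathbb E\Sigma_d$ is bounded away from zero, then $\mathbb E(a_d)=\mathcal A(\ell^{2\nu}\mathbb E\Sigma_d)+O(\tau^2)$.*

*Proof.* Here $\sum_it_i^{2\nu}=\ell^{2\nu}$, $\tau\to0$ and $\sigma^2=\ell^{2\nu}\Sigma_d$. The first two statements follow from (a), (c) and Jensen's inequality. For the third, use (b) with $\eta=\min(1,\mathbb E\sigma^2/2)$, and then (c), Chebyshev's inequality and (5). ∎

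When $\lambda_i=1$, the proposal variance is $h_d^2=\ell^2/d^{1/\nu}$, exactly as for products. In that case $\Sigma_\infty$ is deterministic as soon as $c_P=o(d)$.

**Remark 3.4.** There is a simple lower bound for $\Sigma_d$. Let $b_l$ and $c_l$ be the weights and nodes at which the method evaluates the force. The terms of highest degree in $P$ in the polynomial $\alpha_d$ come from the part of $\Delta_d$ that is linear in $\mathcal V$, namely
$$\mathcal V(Q+hP)-\mathcal V(Q)-h\sum_lb_l\,P\cdot\nabla\mathcal V(Q+c_lhP).$$
They therefore equal $\kappa\,\nabla^\nu\mathcal V[P,\dots,P]$, with $\kappa=(1/\nu-\sum_lb_lc_l^{\nu-1})/(\nu-1)!$. Projection onto the Hermite polynomials of degree $\nu$ gives
$$\mathbb E(\alpha_d^2\mid Q)\ge\nu!\,\kappa^2\|\nabla^\nu\mathcal V(Q)\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The constant $\kappa$ is nonzero for MALA, for Yoshida's method and for all Gauss methods.

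The following examples have $m=1$ and $\lambda_i=1$, on any graphs of bounded degree.

- *The $\varphi^4$ model.* Let $U=\sum_i(q_i^4-bq_i^2)+J\sum_{\text{edges}}(q_i-q_j)^2$, with arbitrary fixed $b$ and $J$. Condition A holds for splitting methods. Put $M=\max_i\mathbb Eq_i^{2r+2}$. The identity $\mathbb E(q_i^{2r-1}\partial_iU)=(2r-1)\mathbb Eq_i^{2r-2}$ and Hölder's inequality give $M\le C_r(1+M^{r/(r+1)})$, which proves Condition B. So Theorem 3.2 applies at all couplings, critical ones included.
- *The massive sine-Gordon model.* Let $U=\sum_i(q_i^2/2+b\cos q_i)+J\sum_{\text{edges}}(q_i-q_j)^2$, with $0<|b|<1$ and $J\ge0$. Condition A holds for both families. Since $U$ is even and uniformly convex, Condition B holds and $c_P\le1/(1-|b|)$. The one-site conditional densities are uniformly bounded, so $\mathbb E\sin^2q_i$ is bounded below. By Remark 3.4, statement 3 of the corollary holds for Gauss methods of every order.

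### 3.3 Squared Jumping Distance

Let $\mathcal{SJD}_d=d^{-1}\sum_i\mathbb E(\|q_i^\star-q_i\|^2a_d)$, where $Q^\star$ is the proposal.

**Theorem 3.5.** *Under the hypotheses of Theorem 3.2,*
$$\big|h^{-2}\mathcal{SJD}_d-m\,\mathbb E(a_d)\big|\le C(\tau+d^{-1/2}).$$
*Hence, whenever (6) holds, $K_d^{1/\nu}\mathcal{SJD}_d\to m\ell^2A(\ell)$.*

If $\Sigma_\infty$ is a positive constant, maximising $\ell^2A(\ell)$ is the problem solved in [10, Section 3.2]. The optimal acceptance rates found there, $0.574$, $0.704$, $0.773$ and $0.816$ for $\nu=3,5,7,9$, therefore hold for these dependent targets.

## 4 General Metropolis–Hastings algorithms

The proof of Theorem 3.1 uses only three facts: $\Delta^\emptyset=0$, the variable $\Delta^B$ involves only $B$ and its neighbours, and (3) holds. So the theorem applies to any family of block updates whose negative log acceptance ratios have these properties.

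Smoothness plays no part. For example, RWM has $\rho=0$ with $R=1$ for every potential. Suppose that $\lambda_i=1$, that Condition B holds, and that the $U_S$ are only locally Hölder of exponent $\xi$, with constants bounded by a fixed polynomial. Then $\varepsilon_k\le Ch^\xi$, and $h=\ell d^{-1/(2\xi)}$ gives $\beta=O(d^{-1/2})$. This is the anomalous scaling studied for products in [22].

For product targets and product proposals we can do better. The negative log acceptance ratios $X_i$ of the factors are then independent and satisfy
$$\mathbb E\phi(X_i)=\mathbb E\big[\phi(-X_i)e^{-X_i}\big],\qquad\phi\ge0.\tag{7}$$
For integrators this is (3). It also holds for every Metropolis–Hastings algorithm whose forward and reverse laws are equivalent [22, Proposition 3].

**Theorem 4.1.** *Let $X_1,\dots,X_d$ be independent real random variables satisfying (7). Put $a_d=\min(1,e^{-\sum_iX_i})$, $T=\sum_iX_i^2$ and $M=\sum_iX_i^4$. Then, with an absolute constant $C$ and the convention $0/0=0$,*
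$$|\mathbb E(a_d)-\mathbb E\mathcal A(T)|\le C\,\mathbb E\big(M/T^{3/2}\big).$$
*If $\mathbb ET$ stays in a compact subset of $(0,\infty)$ and $\mathbb EM=O(1/d)$, then*
$$\mathbb E(a_d)=2\Phi\big(-\tfrac12\sqrt{\mathbb ET}\big)+O(1/d).\tag{8}$$

In the setting of (1) with $\lambda_i=1$, the conditions for (8) hold if $\Sigma>0$ and $\mathbb E\Delta^4=O(h^{4\nu})$.

The order $1/d$ cannot be improved. Take RWM on $N(0,I_d)$ with $h^2=\ell^2/d$. Conditioning on $P$ and using Jensen's inequality,
$$\mathbb E(a_d)=\mathbb E\mathcal A(h^2\|P\|^2)\ge\mathcal A(\ell^2).$$
On the other hand, $\mathbb ET=\ell^2+3\ell^4/(4d)$ and $\mathcal A'(\ell^2)<0$.

## 5 Remaining proofs

For nonnegative numbers $y_k$, write $\bar y_k$ for the maximum of $y_j$ over $N_k^{6R+3}$. Balls of fixed radius have bounded size, so $\sum_k\bar y_k^{\,r}\le C\sum_ky_k^r$ for $r>0$. We use this, and Hölder's inequality, without further mention.

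### Proof of Theorem 3.1

We may assume that $\beta$ and $\rho$ are finite. Let $\mathbb E_k$ and $\mathbb E_k'$ denote $\mathbb E^B$ for $B=N_k^R$ and $B=N_k^{3R+1}$ respectively, and put $m_k=\mathbb E_kX_k$. The variable $X_k$ is a difference of two energy errors of blocks inside $N_k^R$. So Lemma 2.1 and (2) give
$$\|m_k\|_{3/2}\le\varepsilon_k^2.\tag{9}$$

*Step 1: a local relation between mean and variance.* We claim that
$$\|\mathbb E_k'(X_k-T_k/2)\|_1\le C(\bar\varepsilon_k^{\,3}+\bar\rho_k).\tag{10}$$

Let $B=[k-1]\cap N_k^{3R+1}$. By telescoping, $\Delta^B=\sum_{j\in B}X_j(B\cap[j-1])$. Define
$$Y=\sum_{j\in B}X_j\big(B\cap[j-1]\cap N_j^R\big).$$
Then $\|Y\|_3\le C\bar\varepsilon_k$, and
$$\|\Delta^B-Y\|_1+\|\Delta^{B\cup\{k\}}-Y-X_k\|_1\le C\bar\rho_k .$$
Since $u$ is Lipschitz, Lemma 2.1 gives $\|\mathbb E_k'[u(Y+X_k)-u(Y)]\|_1\le C\bar\rho_k$. The last inequality in (2) now yields
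$$\big\|\mathbb E_k'\big(X_k-X_k^2/2-X_kY\big)\big\|_1\le C(\bar\varepsilon_k^{\,3}+\bar\rho_k).$$

If $j<k$ and $j\sim k$, then $N_j^R\subset N_k^{3R+1}$, so the $j$-th term of $Y$ is $X_j$. Let $Y'$ be the sum of the other terms. Then
$$X_k^2/2+X_kY=T_k/2+X_kY'.$$
The terms of $Y'$ have $\operatorname{dist}(j,k)\ge2R+2$, so they involve no component in $N_k^R$. Hence $\mathbb E_k'(X_kY')=\mathbb E_k'(m_kY')$. By (9), this has $L^1$ norm at most $C\bar\varepsilon_k^{\,3}$, which proves (10).

*Step 2: an approximate Stein identity.* Let $\Gamma\ge1$. Let $f(w,v)$ satisfy $|f|\le1$ and $|\partial_wf|\le\Gamma$. Suppose that $\partial_wf$ is $\Gamma$-Lipschitz in $w$ and that $f$ is $\Gamma$-Lipschitz in $v$. We claim that
$$\big|\mathbb E\big[(W-T/2)f(W,T)-T\,\partial_wf(W,T)\big]\big|\le C(\Gamma\beta+\rho).\tag{11}$$
We treat separately the two sums in
$$W-T/2=\sum_k(X_k-m_k)+\sum_k(m_k-T_k/2).$$

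For the first sum, let $w_k$ and $v_k$ collect the terms of $W$ and $T$ that contain a factor $X_j$ with $j\sim k$. Then $\|w_k\|_3\le C\bar\varepsilon_k$ and $\|v_k\|_{3/2}\le C\bar\varepsilon_k^{\,2}$. Neither $W-w_k$ nor $T-v_k$ involves a component in $N_k^R$, so
$$\mathbb E\big[(X_k-m_k)f(W-w_k,T-v_k)\big]=0 .$$
Moreover,
$$|f(W,T)-f(W-w_k,T-v_k)-w_k\partial_wf(W,T)|\le\Gamma(w_k^2+|v_k|),$$
and $\mathbb E|m_kw_k|\le C\bar\varepsilon_k^{\,3}$ by (9). Therefore
$$\big|\mathbb E[(X_k-m_k)f(W,T)]-\mathbb E[X_kw_k\,\partial_wf(W,T)]\big|\le C\Gamma\bar\varepsilon_k^{\,3}.\tag{12}$$

For the second sum, let $w_k'$ and $v_k'$ collect the terms that contain a factor $X_j$ with $\operatorname{dist}(j,k)\le4R+2$. They satisfy the same bounds as $w_k$ and $v_k$. The variable $f_k=f(W-w_k',T-v_k')$ involves no component in $N_k^{3R+1}$. Since $\mathbb E_k'm_k=\mathbb E_k'X_k$, (10) gives
$$|\mathbb E[(m_k-T_k/2)f_k]|\le C(\bar\varepsilon_k^{\,3}+\bar\rho_k).$$
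Also
$$|f(W,T)-f_k|\le\Gamma|w_k'|+\min(2,\Gamma|v_k'|)\le\Gamma\big(|w_k'|+2|v_k'|^{1/2}\big).$$
The right-hand side has $L^3$ norm at most $C\Gamma\bar\varepsilon_k$, while $\|m_k-T_k/2\|_{3/2}\le C\bar\varepsilon_k^{\,2}$. Thus
$$|\mathbb E[(m_k-T_k/2)f(W,T)]|\le C(\Gamma\bar\varepsilon_k^{\,3}+\bar\rho_k).\tag{13}$$
Summing (12) and (13) over $k$, and using $\sum_kX_kw_k=T$, we obtain (11).

*Step 3: large values of $T$.* We use the following standard facts ([6, Lemma 2.4] and [16, Section 3.5]). Let $Z\sim N(0,1)$ and let $g_0$ be 1-Lipschitz. Then
$$\phi(z)=-\int_0^1\mathbb E\,g_0'\big(sz+\sqrt{1-s^2}\,Z\big)\,ds$$
solves $\phi'-z\phi=g_0-\mathbb Eg_0(Z)$. It satisfies $|\phi|\le1$ and $|\phi'|\le1$, and $\phi'$ is 2-Lipschitz.

Let $g(w)=\min(1,e^{-w})$, which is 1-Lipschitz. After translating and rescaling, we find that for $v>0$ the function
$$f(w,v)=-\int_0^1\mathbb E\,g'(b+cZ)\,ds,\qquad b=sw+\frac{(1-s)v}2,\quad c=\sqrt{v(1-s^2)},$$
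solves
$$v\,\partial_wf-(w-v/2)f=g(w)-\mathcal A(v).$$
It satisfies $|f|\le1$ and $|\partial_wf|\le v^{-1/2}$, and $\partial_wf$ is $(2/v)$-Lipschitz in $w$. Differentiating the Gaussian density gives
$$|\partial_v\mathbb E\,g'(b+cZ)|\le\frac{|\partial_vb|+2|\partial_vc|}{c}\le\frac1{2\sqrt v}+\frac1v,$$
and the same bound follows for $|\partial_vf|$.

Let $\chi$ equal $0$ on $(-\infty,\eta/2]$ and $1$ on $[\eta,\infty)$, and be linear in between. Then (11) applies to $\chi(v)f(w,v)$ with $\Gamma=C/\eta$, and gives
$$\big|\mathbb E\big[\chi(T)\big(g(W)-\mathcal A(T)\big)\big]\big|\le C(\beta/\eta+\rho).\tag{14}$$

*Step 4: small or negative values of $T$.* Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply (11) to $\tilde f(w,v)=(1-\chi(v))\vartheta(w/\sqrt\eta)$:
$$\mathbb E[W\tilde f]\le\mathbb E\big[T(\partial_w\tilde f+\tilde f/2)\big]+C(\beta/\eta+\rho).$$
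The factor $\partial_w\tilde f+\tilde f/2$ lies in $[0,C/\sqrt\eta]$ and vanishes when $T\ge\eta$. So the expectation on the right is at most $C\sqrt\eta\,\mathbb P(T<\eta)$.

Now $0\le1-g(w)\le w\,\vartheta(w/\sqrt\eta)+\sqrt\eta$ for all $w$, and $0\le1-\mathcal A(v)\le\sqrt\eta$ for $v\le\eta$. Consequently
$$\mathbb E\big[(1-\chi(T))\,|g(W)-\mathcal A(T)|\big]\le C\big(\beta/\eta+\rho+\sqrt\eta\,\mathbb P(T<\eta)\big).$$
Together with (14) and (4), this proves the first bound of the theorem. For the second, take $\eta=\beta^{2/3}$ if $0<\beta\le1$ and let $\eta\to0$ if $\beta=0$. The case $\beta>1$ is trivial. ∎

### Proof of Theorem 3.2

We work in the variables $q_i/\lambda_i$. The integrator is then applied with unit step to
$$\dot x_i=t_i\,\mathbb 1_B(i)\,\mathsf b_i(x),\qquad \mathsf b_i(x)=(p_i,-\nabla_iU).$$
Let $x^B$ be the result of the step, before the momenta are reversed. Assign each clique to one of its vertices, so that $H=\sum_iH_i$ with $H_i$ involving only $N_i^1$.

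*Step 1: the size of $\rho$.* With $B'=B\cap N_k^R$, the difference $X_k(B)-X_k(B')$ is the sum over $i$ of
$$H_i(x^{B\cup\{k\}})-H_i(x^{B\setminus\{k\}})-H_i(x^{B'\cup\{k\}})+H_i(x^{B'\setminus\{k\}}).\tag{15}$$
For $i$ far from $k$, we pair the first term with the second and the third with the fourth. The paired blocks then differ only at $k$. For $i$ near $k$, we pair the first term with the third and the second with the fourth. The paired blocks then differ only outside $N_k^R$.

For a splitting method with $s$ kicks, $H_i(x^B)$ depends on $B$ only through $B\cap N_i^{s+1}$. Take $R=2s+2$ and call $i$ near if $\operatorname{dist}(i,k)\le s+1$. Then (15) always vanishes, so $\rho=0$.

For a Gauss method, $\mathsf b_i$ is a uniformly Lipschitz function of the components in $N_i^1$, and $\|\mathsf b_i\|_2\le C$. For small $\tau_0$ the stage equations are a contraction in the maximum norm. So they have a unique solution, which is square integrable.

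Given blocks $B_1$ and $B_2$, let $e_i$ be the $L^2$ norm of the largest difference, at component $i$, between their corresponding stage or final values. If $B_2=\emptyset$, the stage equations give $e_i\le Ct_i(1+\max_je_j)$, and hence $e_i\le Ct_i$ for small $\tau_0$. For general blocks, the triangle inequality and the stage equations then give
$$e_i\le Ct_i\quad\text{for all }i,\qquad e_i\le Ct_i\max_{j\in N_i^1}e_j\quad\text{for }i\notin B_1\triangle B_2.\tag{16}$$

Suppose that $\operatorname{dist}(i,B_1\triangle B_2)\ge n\ge1$. Starting from any $j\in N_i^1$, apply the second inequality in (16) $n-1$ times and then the first. Since $\nabla H_i$ grows at most linearly, the Cauchy–Schwarz inequality gives
$$\|H_i(x^{B_1})-H_i(x^{B_2})\|_1\le\omega_i(n):=C^n\sum_{j\in N_i^n}t_j^n .$$
Take $R=6\nu$ and call $i$ near if $\operatorname{dist}(i,k)\le3\nu$. The $L^1$ norm of (15) is then at most $2\omega_i(\max\{3\nu,\operatorname{dist}(i,k)\})$. It is zero if $i$ and $k$ are not connected. Balls of radius $n$ have at most $(D+1)^n$ vertices, so for small $\tau_0$,
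$$\rho\le\sum_{n\ge3\nu}C^n\sum_jt_j^n\le C\sum_jt_j^{3\nu}\le C\tau^\nu.\tag{17}$$

*Step 2: Taylor expansion.* Let $\theta_k$ be the maximum of $t_j$ over $N_k^R$, and let $B\subset N_k^R$. Consider $\Delta^B$ with step lengths $\theta\,t_j/\theta_k$, as a function of $\theta\in[-\theta_k,\theta_k]$. It has three properties.

- Its derivatives of order less than $\nu$ vanish at $\theta=0$, because the exact flow conserves $H$ and the method has order $\nu-1$.
- Its derivatives of order at most $\nu+2$ are bounded by a fixed polynomial in the boundedly many components involved. This follows from the chain rule and Condition A. For Gauss methods one differentiates the stage equations, whose Jacobian has a uniformly bounded inverse.
- Replacing $P$ by $-P$ has the same effect as replacing $\theta$ by $-\theta$. So the coefficient of $\theta^n$ has parity $(-1)^n$ in $P$.

By Condition B we may therefore write $X_k=G_k+J_k+r_k$, where $G_k$ is odd in $P$, $J_k$ is even in $P$, and
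$$\|G_k\|_4\le C\theta_k^\nu,\qquad\|J_k\|_4\le C\theta_k^{\nu+1},\qquad\|r_k\|_4\le C\theta_k^{\nu+2}.\tag{18}$$
These variables involve only the momenta in $N_k^R$. Likewise $\varepsilon_k\le C\theta_k^\nu$, so $\beta\le C\tau^\nu$.

For fixed $d$, (4) and (17) show that $\|\Delta_d-W\|_1=O(h^{3\nu})$ as $h\to0$. By Fatou's lemma, the coefficients of $h^\nu$ in $\Delta_d$ and $W$ agree almost surely. Thus
$$G:=\sum_kG_k=h^\nu\alpha_d .$$
Given $Q$, the $G_k$ are centred, and $G_j$ is independent of $G_k$ unless $j\sim k$. Hence
$$\sigma^2=\sum_k\sum_{j\sim k}\mathbb E(G_jG_k\mid Q).\tag{19}$$

*Step 3: proof of (b).* By parity, $\mathbb E(G_jJ_k\mid Q)=0$. So (18) and (19) give
$$\|\mathbb E(T\mid Q)-\sigma^2\|_1\le C\sum_it_i^{2\nu+2}\le C\tau^2 .$$
Given $Q$, the variables $T_j$ and $T_k$ are independent when $\operatorname{dist}(j,k)>6R+2$. Thus
$$\|T-\mathbb E(T\mid Q)\|_2^2\le C\sum_it_i^{4\nu}\le C\tau^{2\nu}.$$
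Since $\nu\ge3$, we conclude that
$$\|T-\sigma^2\|_1\le C\tau^2.\tag{20}$$
Markov's inequality and (5) now give
$$\mathbb P(T<\eta/2)+\mathbb E|\mathcal A(T)-\mathcal A(\sigma^2)|\le2\,\mathbb P(\sigma^2<\eta)+C\tau^2/\eta .$$
Theorem 3.1, applied with $\eta/2$ in place of $\eta$, proves (b).

*Step 4: proof of (a).* Put $\zeta_k=X_k-G_k-T_k/2$, so that $\|\zeta_k\|_2\le C\bar t_k^{\,\nu+1}$. Since $\mathbb E_k'G_k=0$ by parity, (10) gives $\sum_k\|\mathbb E_k'\zeta_k\|_1\le C\tau^\nu$.

By the Markov property, $\zeta_k-\mathbb E_k'\zeta_k$ involves only the components in $N_k^{3R+2}$. Two such variables are therefore orthogonal when their indices are at distance greater than $6R+3$. So their sum has second moment at most $C\sum_it_i^{2\nu+2}\le C\tau^2$. With (4) and (20) we get
$$\|\Delta_d-G-\sigma^2/2\|_1\le C\tau.\tag{21}$$

We now use the normal approximation for locally dependent variables [20, Section 3]. Consider centred variables with a dependency graph of bounded degree. Let $\sigma^2$ be the variance of their sum and $s_r$ the sum of their $r$-th absolute moments. Then the Wasserstein distance from the sum to $N(0,\sigma^2)$ is at most
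$$C\big(s_3/\sigma^2+s_4^{1/2}/\sigma\big),$$
where $C$ depends only on the degree. The distance is also at most $2\sigma$, and hence at most $C(s_3^{1/3}+s_4^{1/4})$.

Apply this to the $G_k$ given $Q$. By (18) and Jensen's inequality, the expected distance is at most $C(\tau^{\nu/3}+\tau^{\nu/2})\le C\tau$. Since $g$ is 1-Lipschitz, this and (21) prove (a).

*Step 5: proof of (c).* The bound on $\mathbb E\sigma^2$ follows from (18) and (19). Each $G_k/\theta_k^\nu$ is a polynomial, with bounded coefficients, in nearby momenta and in derivatives of order at most $\nu$ of nearby $U_S$. Only boundedly many terms of (19) involve a given $q_i$. So $\|\nabla_i\sigma^2\|_2\le C\bar t_i^{\,2\nu}$, and
$$\operatorname{Var}\sigma^2\le Cc_P\sum_it_i^{4\nu}\le Cc_P\tau^{2\nu}.\qquad∎$$

### Proof of Theorem 3.5

In the original variables, $(q_i^\star-q_i)/h$ is a linear combination of the intermediate momenta of component $i$, with fixed coefficients that sum to one. Each of these momenta differs from $p_i$ by at most $Ct_i$ in $L^2$. For splitting methods this follows from Conditions A and B, and for Gauss methods from (16). Hence
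$$\big|h^{-2}\mathcal{SJD}_d-\mathbb E\big(a_d\|P\|^2/d\big)\big|\le C\tau .$$
Finally, $0\le a_d\le1$, and $\|P\|^2/d$ has mean $m$ and variance $2m/d$. ∎

### Proof of Theorem 4.1

Condition on the values $y_i=|X_i|$, which determine $T$ and $M$. We may discard the indices with $y_i=0$ and assume $T>0$. By (7), the signs of the $X_i$ are independent, and $X_i=\pm y_i$ with probability $e^{\pm y_i/2}/(2\cosh(y_i/2))$. Now
$$\min(1,e^{-w})=e^{-w/2}e^{-|w|/2}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{(-1/2+\mathrm is)w}}{s^2+1/4}\,ds .$$
So the conditional mean of $a_d$ is $\varkappa I$, while $\mathcal A(T)=e^{-T/8}I_0$, where
$$\varkappa=\prod_i\frac1{\cosh(y_i/2)},\qquad I=\frac1{2\pi}\int_{\mathbb R}\frac{\prod_i\cos(sy_i)}{s^2+1/4}\,ds,\qquad I_0=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-s^2T/2}}{s^2+1/4}\,ds .$$
All these factors have modulus at most one. It therefore suffices to bound $|\varkappa-e^{-T/8}|$ and $|I-I_0|$ by $CM/T^{3/2}$.

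From $0\le z^2/2-\log\cosh z\le z^4/12$ we get $0\le\varkappa-e^{-T/8}\le\varkappa M$. The function $r\mapsto\log\cosh\sqrt r$ is concave and vanishes at zero, so it is subadditive. Hence $\varkappa\le1/\cosh(\sqrt T/2)\le CT^{-3/2}$, which gives the first bound.

For the second, put $s_0=M^{-1/4}$ and $\psi(s)=s^4Me^{-s^2T/2}$. Note that
$$\int_0^\infty\psi(s)\,\frac{ds}{s^2}=C\frac M{T^{3/2}}.$$
If $0\le s\le s_0$, then $sy_i\le1$ for every $i$. The inequality $0\le-\log\cos z-z^2/2\le z^4$, valid for $|z|\le1$, then gives
$$\Big|\prod_i\cos(sy_i)-e^{-s^2T/2}\Big|\le\psi(s).$$
If $s\ge s_0$, then $e^{-s^2T/2}\le\psi(s)$. It remains to control the product of cosines for $s\ge s_0$.

As in Haagerup [14], we use the weighted inequality of arithmetic and geometric means:
$$\prod_i|\cos(sy_i)|\le\sum_i\frac{y_i^2}T\,|\cos(sy_i)|^{T/y_i^2}.$$
On the interval $|sy_i-n\pi|\le\pi/2$,
$$|\cos(sy_i)|^{T/y_i^2}\le e^{-T(s-n\pi/y_i)^2/2}.$$
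For $n=0$ and $s\ge s_0$ this is again at most $\psi(s)$. For $n\ge1$, its integral against $ds/s^2$ over that interval is at most $Cy_i^2/(n^2\sqrt T)$. Summing over $n$, and then over $i$ with weights $y_i^2/T$, gives $CM/T^{3/2}$. This proves the first assertion.

For (8), note that $M\le T^2$ and $\operatorname{Var}T\le\mathbb EM=O(1/d)$. With $\eta=\mathbb ET/2$, Chebyshev's inequality gives
$$\mathbb E(M/T^{3/2})\le\eta^{-3/2}\,\mathbb EM+\sqrt\eta\,\mathbb P(T<\eta)=O(1/d).$$
Since $\mathcal A$ is bounded, and smooth on $(0,\infty)$,
$$|\mathcal A(T)-\mathcal A(\mathbb ET)-\mathcal A'(\mathbb ET)(T-\mathbb ET)|\le C(T-\mathbb ET)^2.$$
Taking expectations completes the proof. ∎

## 6 Outlook: how fast the limit is reached

The rate $\tau^2$ in Theorem 3.2(b) cannot be improved in general. Take Yoshida's method, with the coefficients in [10, Section 6], on $N(0,I_d)$ with $h=\ell d^{-1/10}$. On each component, one step is a $2\times2$ matrix with determinant one and equal diagonal entries. Multiplying out the seven factors shows that its off-diagonal entries sum to
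$$c_5h^5+c_7h^7,\qquad c_5\approx-0.076,\quad c_7\approx-0.044 .$$
It follows that $\alpha=c_5qp$ and $2\,\mathbb E\Delta=(c_5h^5+c_7h^7)^2$. By Lemma 2.1 and (2), $\mathbb E\Delta^2=2\,\mathbb E\Delta+O(h^{15})$. Also $\sigma^2=c_5^2h^{10}\|Q\|^2$. Hence (8) and (5) give
$$\mathbb E(a_d)-\mathbb E\mathcal A(\sigma^2)=\mathcal A\big(\ell^{10}(c_5+c_7h^2)^2\big)-\mathcal A\big(\ell^{10}c_5^2\big)+O(d^{-1/2}).$$
This has exact order $h^2=\ell^2d^{-1/5}$. So the limit (1) is approached slowly in this example, although the Gaussian formula (8) is accurate to $O(1/d)$. The slow convergence comes from truncating the variance at its leading term.

Our results concern a single step at stationarity. They do not bound the mixing time, which can be very large for the targets allowed here. We have not treated graphs of unbounded degree, and we have not proved an analogue of the $O(1/d)$ bound for dependent targets.

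## References

1. B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.
2. A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19, 2013.
3. A. Beskos, G. Roberts and A. Stuart. Optimal scalings for local Metropolis–Hastings chains on nonproduct targets in high dimensions. *Ann. Appl. Probab.* 19, 2009.
4. L. Breyer, M. Piccioni and S. Scarlatti. Optimal scaling of MaLa for nonlinear regression. *Ann. Appl. Probab.* 14, 2004.
5. L. Breyer and G. Roberts. From Metropolis to diffusions: Gibbs states and optimal scaling. *Stochastic Process. Appl.* 90, 2000.
6. L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
7. F. Comets and M. Janžura. A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35, 1998.
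8. M. Creutz and A. Gocksch. Higher-order hybrid Monte Carlo algorithms. *Phys. Rev. Lett.* 63, 1989.
9. P. Dobson, A. Harrison, T. Klatzer, G. Roberts, J. M. Sanz-Serna and K. C. Zygalakis. Metropolis Adjusted Implicit Midpoint Langevin Algorithm: a fully implicit ergodic MCMC method. arXiv:2611.40727.
10. P. Dobson, J. M. Sanz-Serna and K. C. Zygalakis. Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586.
11. A. Durmus, G. Roberts, G. Vilmart and K. C. Zygalakis. Fast Langevin based algorithm for MCMC in high dimensions. *Ann. Appl. Probab.* 27, 2017.
12. S. Gupta, A. Irbäck, F. Karsch and B. Petersson. The acceptance probability in the hybrid Monte Carlo method. *Phys. Lett. B* 242, 1990.
13. X. Guyon and H. R. Künsch. Asymptotic comparison of estimators in the Ising model. *Lecture Notes in Statistics* 74, Springer, 1992.
14. U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.* 70, 1981.
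15. N. Ning. Convergence of Dirichlet forms for MCMC optimal scaling with dependent target distributions on large graphs. arXiv:2210.17042.
16. I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.
17. N. Pillai, A. Stuart and A. Thiéry. Optimal scaling and diffusion limits for the Langevin algorithm in high dimensions. *Ann. Appl. Probab.* 22, 2012.
18. G. Roberts, A. Gelman and W. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7, 1997.
19. G. Roberts and J. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B* 60, 1998.
20. N. Ross. Fundamentals of Stein's method. *Probab. Surv.* 8, 2011.
21. J. M. Sanz-Serna and M. P. Calvo. *Numerical Hamiltonian Problems*. Dover, 2018.
22. J. Vogrinc and W. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* 31, 2021; arXiv:1910.09485.
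23. J. Yang, G. Roberts and J. Rosenthal. Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* 130, 2020.
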